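# Reallocating Unit Tasks with Known Slack ε: Θ(1/ε) for Equal Windows, and poly(1/ε) in Expectation for Integer Windows

Claude

*Autonomous unpublished manuscript*

## Keywords

Online problems, scheduling, reallocation, dynamic matching

## Abstract

Unit tasks with time windows are inserted into and deleted from an initially empty system, and a valid schedule must be kept while moving few tasks. An instance is ε-slack if it stays feasible when the tasks are lengthened to $1+\varepsilon$. For one processor and windows of a common length $c$, Lim, Gilbert and Lim achieved $O(\frac1\varepsilon\log\frac1\varepsilon)$ reallocations per insertion. They left open whether an allocator that controls the schedule from the start can do better.

We give a deterministic allocator that, given ε, makes $O(1/\varepsilon)$ reallocations on each insertion and none on deletion, provided the instance is ε-slack before every insertion. For every $c\ge10$ this is optimal as $\varepsilon\to0$, even amortized and offline. Without knowledge of ε we obtain $O(1/\varepsilon+\log c)$ per operation.

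We also treat windows of arbitrary lengths with integer endpoints. Given ε, a randomized allocator makes $O(\varepsilon^{-3}\log^3(2/\varepsilon))$ expected reallocations per operation on any sequence that is fixed in advance and always ε-slack. The two upper bounds that depend on ε alone extend to any number of processors if the windows all have integer endpoints or all have length at least $17/\varepsilon$.

## 1 Introduction

A new task in a nearly full schedule can displace a long chain of others. Spare capacity shortens the chain, but its length also depends on how the earlier tasks were arranged. An allocator that is present from the beginning chooses this arrangement, so it may be able to stay away from schedules that are expensive to repair.

We show that this freedom is useful. For windows of equal length it removes a logarithmic factor that cannot be avoided when repairing an arbitrary schedule. For integer windows of arbitrary lengths, combined with randomization, it removes all dependence on the number of tasks at every positive slack.

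## 2 The reallocation problem

We use the model of Lim, Gilbert and Lim [1] with unit tasks. There are $p$ identical processors, initially idle. Each task has a window, which is a closed real interval. A solution gives each task a processor and a unit slot inside its window, with no two slots overlapping on the same processor.

An operation inserts or deletes one task, after which the allocator must present a solution. An insertion that leaves no solution is rejected and changes nothing. A task present both before and after an operation is *reallocated* if its slot or its processor changes.

An instance is *ε-slack* if it has a solution with slots of length $1+\varepsilon$. Throughout, $0<\varepsilon\le1$, the number of tasks is $n$, and all hidden constants are absolute.

## 3 Main results

**Fixed window length.** Take one processor and windows of a common length $c$ with real endpoints, and suppose that the instance is ε-slack before every insertion. Given ε, our deterministic allocator LSA accepts every feasible insertion with $O(1/\varepsilon)$ reallocations in the worst case, and moves nothing on deletion (Theorem 10). A crude lower bound $\varepsilon_0\le\varepsilon$ suffices in place of ε, at an extra cost of $O(\log(1/\varepsilon_0))$. For $c\ge10$ and $\varepsilon\le1/100$, every allocator needs $\Omega(1/\varepsilon)$ reallocations per operation on average on some always ε-slack sequence, even if it knows the future (Theorem 6).

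This improves the $O(\frac1\varepsilon\log\frac1\varepsilon)$ bound of the allocator FA in [1]. For known slack, it answers both questions raised about that bound in [1, Section 5]: the hard states can be avoided forever, and the amortized cost can be lowered.

A second allocator, SA, knows nothing about ε and accepts every feasible insertion. It makes $O(1/\varepsilon+\log c)$ reallocations on any operation applied to an ε-slack instance (Theorem 8).

**Variable window length.** Let the windows have integer endpoints and arbitrary lengths. Suppose that the operation sequence is fixed in advance and the instance is always ε-slack. Given ε, our randomized allocator PA always keeps a solution, and makes $O(\varepsilon^{-3}\log^3(2/\varepsilon))$ reallocations in expectation on each operation (Theorem 14).

**Multiple processors.** The bounds for LSA and PA with known ε hold for every $p$, with no dependence on $p$, if the windows all have integer endpoints or all have length at least $17/\varepsilon$ (Theorem 15).

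We count only reallocations and claim no running times. FA retains some advantages: it is fast, it starts from any schedule, and its bound is independent of $c$ without any knowledge of ε.

## 4 Related work

### 4.1 Reallocation with time windows

Bender et al. (2013) [2] introduced the problem, with integer windows of arbitrary lengths. When the slack exceeds a sufficiently large constant, their deterministic allocator makes $O(\min(\log^*n,\log^*\Delta))$ reallocations per operation, where $\Delta$ is the longest window length. They asked whether arbitrarily small slack can be handled.

Lim, Gilbert and Lim (2015) [1] gave FA. They also showed that repairing an arbitrary schedule can take $\Omega(\frac1\varepsilon\log\frac1\varepsilon)$ reallocations when $c\ge1+1/\varepsilon$. Their reduction from $p$ processors to one needs slack above $2\frac{p-1}{p+1}$. They ruled out efficient allocators for variable lengths when $\varepsilon<1/3$, and for $p>1$ when $\varepsilon<1/(4p-1)$.

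Both of those impossibility proofs use non-integer windows of length $O(1/\varepsilon)$. Theorems 14 and 15 show that in the integer model of [2], the question has a positive answer for randomized allocators against an oblivious adversary. We know of no later published improvement on the bound of FA. Abels et al. (2024) [3] study reassignments for interval windows in a different model, in which jobs arrive as time passes.

### 4.2 Matching with recourse

In a bipartite graph with expansion $1+\varepsilon$, shortest augmenting paths have length $O(\varepsilon^{-1}\log n)$; see Bernstein et al. [4]. This applies to integer windows, but the bound grows with $n$.

Krishnaswamy et al. [6], improving on Gupta et al. [5], obtain $O(1/\varepsilon)$ recourse for bipartite matching with capacities enlarged by a factor $1+\varepsilon$ and rounded up. Their bound is amortized and covers insertions only. Our bounds hold for each operation and allow deletions.

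### 4.3 Borrowed techniques

The leftmost and rightmost ordered solutions are used in [1]. Our bracket tree follows the standard tree for dynamic bracket sequences [7], and lazy deletion is folklore.

Giving priority to short windows is the pecking order of [2]. Our prices follow ascending auctions [8, 9], with exponential shares as in proportional allocation [10]. The use of monotonicity and conservation of mass to bound a change also appears in [4]. Rounding a stable fractional solution is a familiar plan [5, 6, 11], and our treatment of crowded intervals resembles the analysis of linear probing [12].

## 5 Summary

For equal windows we first compute an ordered solution, called the guide. An insertion may shift about $c/\varepsilon$ of its tasks, but it changes the *set* of occupied slots in at most two small regions. We keep that set and reassign the tasks within it. Time is cut into blocks of length $c-1$, and a data structure lets a shift pass through a block with $O(1)$ reallocations. A shift crosses $O(1/\varepsilon)$ blocks, which gives the bound.

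For variable windows, tasks bid for fractions of slots, and shorter windows start from higher bids. The amount that a task wants decreases slowly as it raises its bid, which makes the fractional solution stable. The main step is to show that no task raises its bid by more than a function of ε. We then sample one slot for each task and confine the task to a neighbourhood of that slot. These neighbourhoods are usually short, so augmenting paths are usually short as well.

## 6 Data structures

A **bracket tree** holds tasks and slots, each with a class in $\{1,\dots,q\}$. A task may be paired with a slot of equal or smaller class. The tree is a balanced binary tree whose leaves are the classes in order.

A leaf pairs as many of its own slots and tasks as possible. An inner node pairs as many as possible of the slots left over by its left child with the tasks left over by its right child. The items *left over* by a node are those in its subtree that are not paired within that subtree.

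**Theorem 1 (Bracket tree's properties).**

1. An item can be added or removed by changing $O(\log 2q)$ pairs.
2. If the items have a perfect matching, the root leaves nothing over.

*Proof.* Call the items that a node may pair its candidates. Suppose that one item arrives at a node or is withdrawn from it. If it is not a candidate, the change is simply passed to the parent. An arriving candidate is paired with an unpaired candidate of the other kind if there is one, and is otherwise left over. If a withdrawn candidate was paired, its partner is treated as arriving. In every case at most two pairs change, and the leftover set gains or loses one item. This proves (1).

Let $D(v)$ and $E(v)$ count the tasks and the slots left over by $v$. We claim that $D(v)$ is the largest excess of tasks over slots in a prefix, possibly empty, of the classes below $v$. This is clear at a leaf. If $v$ has left child $u$ and right child $u'$, then
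$$D(v)=D(u)+\max(0,D(u')-E(u))=\max\big(D(u),\ D(u)-E(u)+D(u')\big).$$
Since $D(u)-E(u)$ is the excess in the whole range of $u$, the claim follows by induction. If a perfect matching exists, no prefix has positive excess. Then the root leaves no task over, and hence no slot. ⋄

A **stack** has a list of tasks $t_1,t_2,\dots$ with non-increasing real *limits*, a list of slots $\sigma_1<\sigma_2<\cdots$, and a *height* $g$. A task accepts the slots that do not exceed its limit. The first $g$ tasks and the first $g$ slots are *active*. The height must be *admissible*, meaning that the active tasks and slots have a perfect matching. The stack maintains one such matching as follows.

Let $\alpha\ge g$ be the largest admissible height. The stack stores a *reference* perfect matching $M$ between the first $\alpha$ tasks and the first $\alpha$ slots. An active task $t$ is *pinned* if $M(t)$ is active, and it then occupies $M(t)$. The other active tasks are *loose*, and the active slots that hold no pinned task are *spare*.

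A loose task accepts its reference slot, which is later than all active slots, so it accepts every spare slot. We may therefore match loose tasks to spare slots arbitrarily. On an update, a task that stays loose keeps its slot whenever that slot stays spare. The *cost* of an update is the number of active tasks that receive a new slot from the stack.

**Theorem 2 (Stack's properties).**

1. Changing the height from $g$ to $g'$, with the lists unchanged, costs $O(|g-g'|)$.
2. Suppose that acceptance is described by $q$ fixed classes as above, and that $M$ is kept in a bracket tree. Then adding or removing $O(1)$ list entries while changing the height by $O(1)$ costs $O(\log 2q)$.

*Proof.* Let $T,\Sigma,\Pi,U,V$ be the sets of active tasks, active slots, pinned pairs, loose tasks and spare slots. Primes denote their values after the update. Put
$$d=|M\triangle M'|+|T\triangle T'|+|\Sigma\triangle\Sigma'|.$$
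Since $\Pi=M\cap(T\times\Sigma)$, we have $|\Pi\triangle\Pi'|\le d$. Hence $|U'\setminus U|\le2d$ and $|V\setminus V'|\le2d$. The cost is at most
$$|\Pi'\setminus\Pi|+|U'\setminus U|+|V\setminus V'|\le5d.$$
In (1) we keep $M$, so $d=2|g-g'|$.

For (2), observe that $\alpha$ is the size of a maximum matching between the two whole lists. Indeed, a matching of size $k$ stays valid when its tasks are replaced in order by the first $k$ tasks, and its slots in order by the first $k$ slots. Thus $\alpha$ changes by $O(1)$, and so does the set of items in the tree. By Theorem 1 the tree yields a new perfect matching $M'$ with $|M\triangle M'|=O(\log2q)$. The sets $T$ and $\Sigma$ change by $O(1)$. ⋄

## 7 Definitions

### 7.1 General notation

Let $|J|$ be the length of an interval $J$. For a given instance, let $n(J)$ be the number of tasks whose windows lie inside $J$. We identify a slot with its start time.

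### 7.2 Reallocation problem terminology

Call a single-processor instance **ε-sparse** iff $n(J)\le|J|/(1+\varepsilon)$ for every $J$.

Call it **ε-light** iff $n(J)\le\min\big(|J|,\ |J|/(1+\varepsilon)+1\big)$ for every $J$.

An ε-slack instance is ε-sparse, and an ε-sparse instance is ε-light. A feasible insertion into an ε-slack instance gives an ε-light one. Deletions preserve all three properties. Our upper bounds use slack only through these counting conditions.

## 8 Fixed window length

In this section there is one processor and all windows have length $c\ge1$. Put $b=c-1$. Order the tasks by window start, breaking ties by time of insertion. Task $i$ has window $[a_i,a_i+c]$, so its slot must start in $[a_i,a_i+b]$.

### 8.1 Preliminaries

We begin with a way to round long windows. It is stated for arbitrary lengths and any $p$, since Section 10 uses it too. For an integer $h\ge1$, to **$h$-shrink** a window $[a,a+\ell]$ is to replace it by the window with start $h\lceil a/h\rceil$ and length $h\lfloor \ell/h\rfloor-h$. Equal lengths remain equal.

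**Theorem 3 (Shrinking).** Suppose that every window has length at least $17h/\varepsilon$, and that $n(J)\le p|J|/(1+\varepsilon)+1$ for all $J$. Then each $h$-shrunk window lies inside the original, and the shrunk instance has counts $\bar n(J)\le p|J|/(1+\varepsilon/2)$.

*Proof.* The start moves right by less than $h$, and the length decreases by an amount in $[h,2h)$. So the new window lies inside the old one and has length at least $15h/\varepsilon$. If it lies in $J$, the old one lies in $J$ extended by $h$ on the left and $2h$ on the right. Therefore
$$\bar n(J)\le\frac{p(|J|+3h)}{1+\varepsilon}+1\le\frac{p(|J|+5h)}{1+\varepsilon}.$$
If $\bar n(J)>0$ then $5h\le\varepsilon|J|/3$. The claim follows from $(1+\varepsilon/3)(1+\varepsilon/2)\le1+\varepsilon$. ⋄

Short windows cannot be rounded in this way. The next procedure instead moves each task towards the integer grid as far as feasibility permits.

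**Procedure 4 (Guide).** For each task $i$, set
$$L_i=i+\max_{j\le i}(a_j-j),\qquad R_i=i+\min_{k\ge i}(a_k+b-k),\qquad s_i=\min(\lceil L_i\rceil,R_i).$$
Return the *guide* $s$.

**Theorem 5 (Guide's properties).**

1. If $n(J)\le|J|$ for all $J$, then the guide is a solution with $s_{i+1}\ge s_i+1$.
2. Let $I'$ be ε-light, and let $I$ be $I'$ without task $r$. Number the tasks of both as in $I'$, and let $s$ and $s'$ be the guides of $I$ and $I'$. There are integers $z$ and $w$, with $r\le w\le r+c/\varepsilon$, such that whenever $|i-r|\ge2/\varepsilon$,
$$(s_i,s_i')=(z+i-1,\ z+i)\ \text{ if } r<i\le w,\qquad s_i=s'_i\ \text{ otherwise.}$$
3. If in addition $c\ge2+2/\varepsilon$, then both guides consist of integers, the formula in (2) holds for all $i\ne r$, and $s'_r=z+r$.

*Proof.* For $j\le k$ put $F(j,k)=a_k+b-a_j-(k-j)$, so that
$$R_i-L_i=\min_{j\le i\le k}F(j,k).$$
The interval $[a_j,a_k+c]$ contains at least $k-j+1$ windows. Under the hypothesis of (1) this gives $F(j,k)\ge0$. Hence $a_i\le L_i\le s_i\le R_i\le a_i+b$. Both $\lceil L_i\rceil-i$ and $R_i-i$ are non-decreasing, so $s_i-i$ is too. This proves (1).

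From now on $F$ refers to $I'$, and primes mark the other quantities of $I'$. Lightness of the same interval gives
$$F(j,k)\ge\varepsilon(k-j)-1.\tag{A}$$
In particular $F(j,k)\ge1$ when $k-j\ge2/\varepsilon$.

**Tasks before $r$.** Here $L_i=L_i'$ and $R_i\ge R_i'$. If the minimum defining $R_i'$ is attained at some $k<r$, then $R_i=R_i'$ and so $s_i=s_i'$. Otherwise, for $r-i\ge2/\varepsilon$, inequality (A) gives $R_i'-L_i'\ge1$. Then $s_i=s_i'=\lceil L_i\rceil$.

**Tasks after $r$.** Here $R_i=R_i'$. Choose $j\le r$ maximizing $a_j-j$, call the maximum $A$, and put $z=\lceil A\rceil$. Removing task $r$ lowers by one the terms of $L_i'$ with index below $r$, and leaves those with index above $r$ unchanged. Thus
$$L_i'=\max(A+i,L_i)\qquad\text{and}\qquad L_i\ge A+i-1.$$
For the inequality, use the term of task $j$ if $j<r$, and that of task $r+1$ if $j=r$.

So for $i>r$ the integers $\lceil L_i\rceil-i$ are non-decreasing and at least $z-1$. Let $w$ be the last index at which the value is $z-1$, or $w=r$ if there is none. For $i>w$ we get $\lceil L_i'\rceil=\lceil L_i\rceil$, so $s_i=s_i'$.

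For $r<i\le w$ we get $\lceil L_i\rceil=z+i-1$ and $\lceil L_i'\rceil=z+i$. If also $i-r\ge2/\varepsilon$, then
$$R_i-(A+i)=\min_{k\ge i}F(j,k)\ge1.$$
Hence $R_i\ge z+i$, and both guides take the rounded values.

**Length of the shift.** If $w>r$, then $a_w\le\lceil L_w\rceil<A+w$, so $F(j,w)<b$. By (A), $w-r\le w-j<c/\varepsilon$. This proves (2).

**Long windows.** If $c\ge2+2/\varepsilon$, then $F(j,k)\ge b-(k-j)\ge1$ holds also when $k-j<2/\varepsilon$. So $s'=\lceil L'\rceil$. Likewise $s=\lceil L\rceil$, since $I$ is ε-light. The values of $\lceil L_i\rceil$ and $\lceil L'_i\rceil$ found above, together with $L_r'=A+r$, give (3). ⋄

### 8.2 Lower bound

We use a chain of windows spaced $1+\varepsilon$ apart, as in the hard state of [1]. Loading its two ends alternately forces reallocations whichever solutions are chosen.

**Theorem 6 (Lower Bound).** Take any $c\ge10$ and $\varepsilon\le1/100$. There are arbitrarily long operation sequences, with window length $c$ and the instance always ε-slack, on which every sequence of solutions makes at least $1/(200\varepsilon)$ reallocations per operation on average.

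*Proof.* Put $\gamma=1+\varepsilon$, $m=\lfloor c/\gamma\rfloor-1$ and $N=\lceil c/(10\varepsilon)\rceil$. The chain has windows $[i\gamma,i\gamma+c]$ for $0\le i<N$. Instance $I_1$ adds $m$ copies of the first window, and its mirror image $I_2$ adds $m$ copies of the last.

Instance $I_1$ is ε-slack: put the copies in $[0,m\gamma]$ and chain task $i$ in $[(m+i)\gamma,(m+i+1)\gamma]$. By symmetry so is $I_2$.

The *offset* of chain task $i$ is its start time minus $i\gamma$, which lies in $[0,b]$. In any solution for $I_1$, the start times sum to at least $\binom{N+m}2\ge\binom N2+Nm$. The copies contribute at most $mb$. So the mean offset is at least
$$m-\frac{mb}N-\frac{\varepsilon(N-1)}2\ \ge\ 0.79c-0.1c-0.05c\ \ge\ 0.6\,b.$$
By symmetry it is at most $0.4\,b$ in any solution for $I_2$. Hence any two such solutions differ on at least $N/5\ge c/(50\varepsilon)$ chain tasks.

Deleting one set of copies and then inserting the other takes at most $2c$ operations, and keeps the instance ε-slack. Repeat this until the initial insertions form at most half of the sequence. ⋄

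### 8.3 Optimal single-processor fixed-window allocator

Suppose that $c\ge2$, and cut time into blocks $B_k=(kb,(k+1)b]$. Let the *group* $G_k$ consist of the tasks with $a_i\in B_k$. Let $\Sigma_k$ be the set of guide slots that start in $B_k$.

A task $i\in G_k$ can start only in $B_k$ or $B_{k+1}$. It may use $\sigma\in B_k$ iff $\sigma\ge a_i$, and it may use $\sigma\in B_{k+1}$ iff $\sigma\le a_i+b$.

Let $g_k$ count the tasks of $G_k$ whose guide slots start in $B_{k+1}$. Since the guide is ordered, these are the last $g_k$ tasks of $G_k$, and they occupy the first $g_k$ slots of $\Sigma_{k+1}$. The other tasks of $G_k$ occupy the last $|G_k|-g_k$ slots of $\Sigma_k$. We give each group two stacks:

- $\mathrm{Late}_k$ lists $G_k$ from last to first, with limits $a_i+b$. Its slot list is $\Sigma_{k+1}$ and its height is $g_k$.
- $\mathrm{Early}_k$ is defined with time reversed. It lists $G_k$ from first to last and $\Sigma_k$ from last to first, and task $i$ accepts $\sigma$ iff $\sigma\ge a_i$. Its height is $|G_k|-g_k$.

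The guide shows that these heights are admissible. The active tasks of the stacks partition the instance, and their active slots partition the slots of the guide. Thus the matchings of the stacks together form a solution.

A stack whose slots are all integers keeps its reference matching in a bracket tree, with classes defined as follows. In $\mathrm{Late}_k$, acceptance of an integer slot depends only on $\lfloor a_i+b\rfloor$. Let $d_1<\dots<d_{q-1}$ be the values that this can take for $a_i\in B_k$. The class of a task is the index of its value. The class of a slot $\sigma$ is the least $j$ with $\sigma\le d_j$, or $q$ if there is none. $\mathrm{Early}_k$ is treated symmetrically.

We have $q\le c+2$. If all window starts are known to be multiples of an integer $h$, then $q\le c/h+2$.

**Algorithm 7 (SA).** On an insertion or a deletion:

1. If the operation is an infeasible insertion, reject it and stop.
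2. Compute the new guide. If $c<2$, output the guide and stop.
3. Update each stack by the first rule that applies:
   - If its lists are unchanged, adjust only its height.
   - If each list gains or loses at most one entry, and all its slots are integers before and after, update it through its bracket tree.
   - Otherwise rebuild it.
4. Output the union of the matchings of the stacks.

**Theorem 8 (SA's properties).** SA accepts every feasible insertion. If the larger of the instances before and after an operation is ε-light, the operation causes $O(1/\varepsilon+\log c)$ reallocations. If all window starts are known to be multiples of a positive integer $h\le c$, the bound is $O(1/\varepsilon+\log(c/h))$.

*Proof.* A feasible instance satisfies $n(J)\le|J|$, so the output is a solution by Theorem 5(1) and the discussion above. For the cost, take $r,z,w$ from Theorem 5. The argument is the same for insertion and deletion. If $c<2$, that theorem directly bounds the number of changed slots by $O(1/\varepsilon)$. So assume $c\ge2$.

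**Crossings.** Consider the moves between $z+i-1$ and $z+i$ for $r<i\le w$. The intervals $[z+i-1,z+i)$ are disjoint, and their union is an interval of length at most $c/\varepsilon\le2b/\varepsilon$. So these moves cross at most $2/\varepsilon+1$ block boundaries, each at most once. A crossing changes two heights by one each.

**Case $c\ge2+2/\varepsilon$.** By Theorem 5(3), all slots are integers, and the slot sets of the two guides differ only in $z+w$. The task sets differ only in $r$. Thus at most four stacks have a changed list, and each of them costs $O(\log2q)$ by Theorem 2(2). The other stacks change only through crossings, at a total cost of $O(1/\varepsilon)$ by Theorem 2(1).

**Case $c<2+2/\varepsilon$.** Let $X$ consist of task $w$ and the tasks with $|i-r|<2/\varepsilon+1$. For $i\notin X$, Theorem 5(2) gives either $s_i=s_i'$, or both $s_i=s'_{i-1}$ and $s_i'=s_{i+1}$. So every slot used by only one of the guides belongs to a task of $X$.

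Mark $G_{k-1}$, $G_k$ and $G_{k+1}$ whenever $G_k$ meets $X$. Only the stacks of marked groups can have changed lists. Since $X$ consists of one run of consecutive tasks and one further task, at most seven marked groups contain a task outside $X$. A group has at most $2c$ tasks, by feasibility. So the marked groups contain at most $|X|+14c=O(1/\varepsilon)$ tasks, and we can afford to reallocate all of them. The unmarked groups change only through crossings. ⋄

It remains to remove the term $\log c$ and the reallocations on deletion.

**Algorithm 9 (LSA).** The parameter is $\varepsilon_0\in(0,1]$. LSA runs SA on the real tasks together with some deleted tasks, called *ghosts*, and outputs the slots of the real tasks. If $c\ge17/\varepsilon_0$, every window is $h$-shrunk before it is passed to SA, where $h=\lfloor\varepsilon_0c/17\rfloor$.

- **Delete($t$):** Turn $t$ into a ghost.
- **Insert($t$):** Reject $t$ if the real tasks together with $t$ are infeasible. Otherwise, in the order of the original windows, find the nearest ghost before $t$ and the nearest ghost after $t$. Delete these from SA if they exist, and then insert $t$ into SA.

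**Theorem 10 (LSA's properties).** Let $\varepsilon_0\le\varepsilon\le1$. Suppose that every feasible insertion produces an ε-light instance, as is the case if the instance is ε-slack before every insertion. Then LSA accepts every feasible insertion with $O(1/\varepsilon+\log(1/\varepsilon_0))$ reallocations, and makes none on deletion. With $\varepsilon_0=\varepsilon$ the bound is $O(1/\varepsilon)$.

*Proof.* We show by induction that the real tasks and the ghosts, with their original windows, always form an ε-light instance. Fix an interval $J$. Its count can grow only when a task $t$ with window inside $J$ is inserted. The tasks with windows inside $J$ are consecutive in the order. So if one of them is a ghost, then one of the deleted ghosts is among them, and the count does not grow. If none is a ghost, the new count is that of the real instance, which is ε-light.

An insertion thus makes at most three operations of SA, each between instances that are ε-light before shrinking. If $c<17/\varepsilon_0$, Theorem 8 gives the bound.

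Otherwise $17h/\varepsilon\le c\le34h/\varepsilon_0$. By Theorem 3 the shrunk instances are $(\varepsilon/2)$-sparse, and hence feasible by Theorem 5(1). Their window starts are multiples of $h$, so the last part of Theorem 8 gives the bound. ⋄

**Remark.** This is consistent with the lower bound of [1], which lets the adversary choose the current schedule. For small ε, LSA with $\varepsilon_0=\varepsilon$ never produces the schedules used there.

## 9 Variable window length

In this section there is one processor, and the windows have integer endpoints and arbitrary lengths. We use only integer slots. We regard every window or interval as a set of consecutive slots, so that its length is its cardinality. Task $j$ has window $W_j$ of length $\ell_j$. Put $\delta=\varepsilon/8$.

### 9.1 A stable fractional solution

Let $N$ be the least positive integer with $e^{\delta N}>2N+1$, and set
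$$\eta=\frac{\delta e^{-\delta N}}{2N+1},\qquad\Lambda=1+\frac2\eta,\qquad Y=N+1+\frac1\delta\ln\frac1\eta,\qquad\kappa=\frac\delta Y.$$
Then $N$ and $Y$ are $O(\delta^{-1}\log\delta^{-1})$, and $\ln\Lambda=O(\log\delta^{-1})$. Let $\phi(t)=\max(0,\Lambda^t-1)$.

Task $j$ has *floor* $f_j=-\delta^{-1}\ln\ell_j$. Given an *effort* $y_j\ge0$, its *bid* is $f_j+y_j$. Its demand for a slot of $W_j$ at price $P\in[-\infty,\infty)$ is
$$\frac1{\ell_j}\,\phi\big(f_j+y_j-\max(P,f_j)\big).$$
It has no demand outside $W_j$.

The total demand for a slot $s$ is continuous and non-increasing in $P$, and is zero for large $P$. Let $P_s$ be the least price at which it is at most 1. Let the *share* $x_{js}(y)$ be the demand of $j$ at that price, and let $m_j(y)=\sum_sx_{js}(y)$. Call $\sum_jx_{js}(y)$ the *load* of $s$. It is at most 1, and it equals 1 whenever $P_s>-\infty$.

**Procedure 11 (Market).** Let $y$ be the coordinatewise greatest element of
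$$\mathcal Y=\{\,y\ge0:\ m_j(y)+\kappa y_j\le1+2\delta\text{ for every task }j\,\}.$$
For each task $j$, return the probability distribution $\mu_j(s)=x_{js}(y)/m_j(y)$ on $W_j$.

**Theorem 12 (Market's properties).** Market is well defined on ε-sparse instances, and the following hold:

1. $\sum_j\mu_j(s)\le1/(1+\delta)$ for every slot $s$.
2. If two ε-sparse instances differ by one task, their distributions satisfy $\sum_j\|\mu_j-\mu_j'\|_1=O(\delta^{-2}\log^2\delta^{-1})$, where the sum is over the common tasks.

*Proof.* By Lemma 12.2 below, $y$ exists and satisfies $m_j+\kappa y_j=1+2\delta$. By Lemma 12.3, $y_j\le Y$. So $m_j\ge1+\delta$, which gives (1).

For (2), let $y$ belong to the smaller instance and $y'$ to the larger. Extend $y$ by giving the extra task effort 0, which creates no demand. The extended vector lies in the set $\mathcal Y$ of the larger instance, so $y\le y'$.

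From $y$ to $y'$, the sum $\sum_j(m_j+\kappa y_j)$ increases by exactly $1+2\delta$. By Lemma 12.1, the total load $\sum_jm_j$ does not decrease. Therefore
$$\sum_j(y_j'-y_j)\le2/\kappa.$$
Since $m_j(y')\le2$, Lemma 12.1 now gives $\|x(y')-x(y)\|_1\le12\ln\Lambda/\kappa$. Normalizing vectors of mass at least 1 at most doubles their $\ell_1$ distance, and (2) follows. ⋄

**Lemma 12.1 (Monotonicity).** Let $0\le y\le y'$. In passing from $y$ to $y'$, no price or load decreases, and no share of a task with $y_j=y_j'$ increases. Moreover,
$$\|x(y')-x(y)\|_1\le2\ln\Lambda\sum_j\big(1+m_j(y')\big)(y_j'-y_j).$$

*Proof.* At a fixed price, demands are non-decreasing in the efforts. So prices do not fall, and a task whose effort is unchanged gains nothing. The load of $s$ equals $\min\big(1,\sum_{j:s\in W_j}\phi(y_j)/\ell_j\big)$, so it does not fall either.

The argument of $\phi$ in $x_{js}$ rises by at most $y_j'-y_j$. The function $\phi$ is convex and non-decreasing, with one-sided derivatives at most $(1+\phi)\ln\Lambda$. So for $s\in W_j$,
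$$x_{js}(y')-x_{js}(y)\le(y_j'-y_j)\Big(\frac1{\ell_j}+x_{js}(y')\Big)\ln\Lambda.$$
Summing this bounds the total of all increases in shares. The total of all decreases is no larger, because loads do not fall. ⋄

**Lemma 12.2 (Equilibrium).** The set $\mathcal Y$ has a greatest element, and there $m_j+\kappa y_j=1+2\delta$ for every $j$.

*Proof.* Comparing two vectors with their coordinatewise maximum in Lemma 12.1, and using $m_j\le\phi(y_j)$, shows that $x(y)$ is continuous. So $\mathcal Y$ is closed. It is also bounded and contains 0.

If $y,y'\in\mathcal Y$ and $y_j\ge y_j'$, then $m_j(\max(y,y'))\le m_j(y)$ by Lemma 12.1. Hence $\mathcal Y$ is closed under coordinatewise maximum, and a maximizer of $\sum_jy_j$ is its greatest element.

If the constraint of $j$ were strict there, we could raise $y_j$ slightly. This would keep that constraint by continuity, and the other constraints by Lemma 12.1, a contradiction. ⋄

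**Lemma 12.3 (Effort Bound).** If the instance is ε-sparse, every $y\in\mathcal Y$ has $y_j\le Y$ for all $j$.

*Proof.* Let task 0 have the greatest effort, and suppose that $y_0>Y$. Let $\beta=f_0+y_0$. For $0\le i\le N$, call a task *$i$-high* if its bid is at least $\beta-i$. Call a slot *$i$-dear* if its price is at least $\beta-i-1$.

**High tasks have short windows.** An $i$-high task $j$ has $f_j\ge\beta-i-y_0=f_0-i$. Hence $\ell_j\le e^{\delta i}\ell_0$.

**Few of their slots fail to be dear.** We claim that at most $\eta e^{\delta i}\ell_0$ slots in the window of an $i$-high task $j$ are not $i$-dear.

If $f_j\le\beta-i-1$, each such slot gives $j$ a share of at least $\phi(1)/\ell_j=2/(\eta\ell_j)$. Since $m_j\le2$, there are at most $\eta\ell_j$ of them. Otherwise
$$f_j>f_0+Y-N-1=f_0+\delta^{-1}\ln(1/\eta),$$
so the whole window has fewer than $\eta\ell_0$ slots. This proves the claim.

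**A growing interval.** Put $J_0=W_0$. For $i<N$, obtain $J_{i+1}$ from $J_i$ by adding the window of every task that has a positive share in an $i$-dear slot of $J_i$. Such a task bids more than the price of that slot, so it is $(i+1)$-high. Each added window meets $J_i$. Hence $J_{i+1}$ is an interval, and it is the union of $J_i$ and at most two added windows.

It follows that $J_i$ is a union of at most $2i+1$ windows of $i$-high tasks. Therefore
$$|J_i|\le(2i+1)e^{\delta i}\ell_0.\tag{B}$$
Also, at most $(2i+1)\eta e^{\delta i}\ell_0\le\delta\ell_0\le\delta|J_i|$ slots of $J_i$ are not $i$-dear.

Each $i$-dear slot of $J_i$ has load 1, all of it from tasks with windows inside $J_{i+1}$. By sparsity,
$$(1-\delta)|J_i|\le(1+2\delta)\,n(J_{i+1})\le\frac{1+2\delta}{1+8\delta}\,|J_{i+1}|.$$
As $\delta\le1/8$, this gives
$$|J_{i+1}|/|J_i|\ge(1+4\delta)(1-\delta)\ge1+2\delta+4\delta^2\ge e^{2\delta}.$$
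So $|J_N|\ge e^{2\delta N}\ell_0$. With (B) this yields $e^{\delta N}\le2N+1$, contrary to the choice of $N$. ⋄

### 9.2 Randomized allocator for integer windows

Each task $j$ keeps a random *anchor* $\sigma_j\in W_j$ with distribution $\mu_j$. Put $r_0=\lceil\delta^{-3}\rceil\ge512$. Call an interval $J$ *crowded* if $|J|>r_0$ and it contains the anchors of more than $|J|/(1+\delta/2)$ tasks.

The *radius* $r_j$ is the length of the longest crowded interval containing $\sigma_j$, or $r_0$ if there is none. The *reduced window* of $j$ is
$$V_j=W_j\cap[\sigma_j-r_j,\ \sigma_j+r_j].$$
The allocator keeps every task inside its reduced window.

**Algorithm 13 (PA).** On an insertion or a deletion:

1. Compute the new distributions $\mu_j'$ by Market.
2. Update the anchors, using independent randomness for each task.
   - A new task draws its anchor from $\mu_j'$.
   - A surviving task keeps its anchor with probability $\min(1,\mu_j'(\sigma_j)/\mu_j(\sigma_j))$. Otherwise it draws a new one with probabilities proportional to $\max(0,\mu_j'-\mu_j)$.
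3. Recompute the reduced windows, and unschedule each task whose reduced window has changed.
4. Place the unscheduled tasks, including any new task, one at a time. Use a shortest augmenting path within the new reduced windows for each.

**Theorem 14 (PA's properties).** Take any operation sequence, fixed in advance, in which all windows have integer endpoints and the instance is always ε-sparse. In particular, it suffices that the instance is always ε-slack. Then PA always keeps a solution, and each operation causes $O(\varepsilon^{-3}\log^3(2/\varepsilon))$ reallocations in expectation.

*Proof.* By Lemma 14.2 below, step 4 always succeeds.

Step 2 is the usual maximal coupling. The new anchor has distribution $\mu_j'$, and it differs from the old one with probability $\frac12\|\mu_j-\mu_j'\|_1$. The distributions depend only on the operation sequence, so the anchor histories of different tasks are independent.

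Fix an operation. Call a task *disturbed* if it is inserted, is deleted, or changes its anchor. By Theorem 12(2), the expected number of disturbed tasks is $O(\delta^{-2}\log^2\delta^{-1})$. Each disturbed task has at most two *sites*, namely its old and new anchors. Sites of different tasks are counted separately.

For a slot $u$, consider the intervals $J$ that lie at distance at most $|J|^3$ from $u$ and are crowded before or after the operation. Let $\rho(u)$ be the greatest length of such an interval, or $r_0$ if there is none.

**Charging.** Charge the placement of a disturbed task to its new anchor. Any other task placed in step 4 has a changed radius. So its anchor lies in an interval $J$ that is crowded at exactly one of the two times. This interval contains a site $u$, and $r_0<|J|\le\rho(u)$. Charge the placement to $u$.

Every task charged to $u$ now has its new anchor within distance $\rho(u)$ of $u$. By Lemma 14.2, its placement moves $O(\delta^{-1}\log\rho(u))$ tasks.

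If $\rho(u)=r_0$, the site is charged for at most one placement. Suppose instead that $\rho(u)=\lambda>r_0$. The interval $[u-\lambda,u+\lambda]$ is longer than $\lambda$, so it is not crowded. Hence at most $2\lambda+1$ placements are charged to $u$. Since $\delta^{-1}\le\lambda^{1/3}$, their total cost is $O(\lambda^2)$.

**Total costs.** Condition on the old and new anchors of one task. This determines whether that task is disturbed, and where its sites are. By Lemma 14.3, the conditional expected charge to each of its sites is at most
$$O(\delta^{-1}\log r_0)+\sum_{\lambda>r_0}O(\lambda^5)\exp(-\lambda^{1/3}/27)=O(\delta^{-1}\log\delta^{-1}).$$
Summing over the tasks, each weighted by its probability of being disturbed, proves the theorem. ⋄

**Lemma 14.1 (Reduced Windows).** For any choice of anchors in an ε-sparse instance, every interval $J$ contains the reduced windows of at most $|J|/(1+\delta/2)$ tasks.

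*Proof.* If $V_j\subseteq J$ then $\sigma_j\in J$. This settles the case where $|J|>r_0$ and $J$ is not crowded.

In every other case, each task anchored in $J$ has $r_j\ge|J|$. So $[\sigma_j-r_j,\sigma_j+r_j]$ includes the two slots adjacent to $J$. If $V_j\subseteq J$, then $W_j$ includes neither of these slots, and hence $W_j\subseteq J$. There are at most $|J|/(1+\varepsilon)$ such tasks. ⋄

**Lemma 14.2 (Placement).** Every placement in step 4 succeeds. If the task being placed has its anchor within distance $\rho(u)$ of a slot $u$, the placement moves $O(\delta^{-1}\log\rho(u))$ tasks.

*Proof.* Let $J_0$ be the reduced window of the task. As long as $J_i$ has no free slot, let $J_{i+1}$ be the union of $J_i$ and the reduced windows of its occupants. This is an interval, and $|J_{i+1}|\ge(1+\delta/2)|J_i|$ by Lemma 14.1. There are finitely many tasks, so some $J_i$ has a free slot. That slot can be reached by displacing at most $i$ tasks.

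Put $r=\rho(u)$ and $U=[u-r^3+r,\ u+r^3-r]$. A task of radius $\lambda>r$ is anchored in a crowded interval of length $\lambda$. By the definition of $\rho(u)$, that interval is at distance more than $\lambda^3$ from $u$. So the task's reduced window is at distance more than $\lambda^3-\lambda$ from $u$, and misses $U$. Thus all reduced windows that meet $U$ have radius at most $r$.

By induction, $J_i$ lies within distance $2r(i+1)$ of $u$ as long as $2r(i+1)\le r^3-r$. This covers $i=\lceil12\delta^{-1}\ln r\rceil$, because $\delta^{-1}\le r^{1/3}$ and $r\ge512$. If the search reached that index, we would have $J_i\subseteq U$ and
$$|J_i|\ge(1+\delta/2)^i\ge e^{\delta i/3}\ge r^4>|U|.$$
So it stops earlier. ⋄

**Lemma 14.3 (Crowding).** Condition on the old and new anchors of any one task. For every slot $u$ and integer $\lambda>r_0$,
$$\Pr[\rho(u)=\lambda]\le6\lambda^3\exp(-\lambda^{1/3}/27).$$

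*Proof.* Fix one of the two times and an interval of length $\lambda$. The number $Z$ of other tasks anchored in it is a sum of independent indicators. By Theorem 12(1), $\mathbb EZ\le\lambda/(1+\delta)$. If the interval is crowded, then
$$Z-\mathbb EZ>\frac\lambda{1+\delta/2}-\frac\lambda{1+\delta}-1\ge0.4\,\delta\lambda-1\ge\frac{\delta\lambda}3,$$
where we used $\delta\lambda\ge64$.

The Chernoff bound $\Pr[Z\ge\mathbb EZ+t]\le\exp(-t^2/(2\mathbb EZ+t))$ shows that this has probability at most $\exp(-\delta^2\lambda/27)$. Since $\lambda\ge\delta^{-3}$, we have $\delta^2\lambda\ge\lambda^{1/3}$. Finally, there are two times and at most $3\lambda^3$ intervals of length $\lambda$ at distance at most $\lambda^3$ from $u$. ⋄

## 10 Multiple processors

On the integer grid, several processors can be treated as one faster processor, with no loss in the counting conditions.

**Theorem 15 (Multiple Processors).** Let $p\ge1$ and ε be given. Suppose it is known that the windows all have integer endpoints, or that they all have length at least $17/\varepsilon$.

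1. If the windows have equal length and the instance is ε-slack before every insertion, a deterministic allocator accepts every feasible insertion with $O(1/\varepsilon)$ reallocations, and makes none on deletion.
2. If the sequence is fixed in advance and the instance is always ε-slack, a randomized allocator always keeps a solution, and makes $O(\varepsilon^{-3}\log^3(2/\varepsilon))$ expected reallocations per operation.

*Proof.* First take integer windows. Map each window $[a,d]$ to $[pa,pd]$ on a single processor. Read integer slot $z$ of that processor as time $\lfloor z/p\rfloor$ on processor $z\bmod p$. This turns solutions with integer slots into solutions of the original instance, and it preserves the number of reallocations.

On $p$ processors, feasibility gives $n(J)\le p|J|$, and ε-slack gives $n(J)\le p|J|/(1+\varepsilon)$. So the image is ε-light in (1) and ε-sparse in (2). Apply Theorem 10 with $\varepsilon_0=\varepsilon$, or Theorem 14, respectively. PA uses integer slots by definition. LSA does so too, since the guide of an instance with integer windows consists of integers.

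For windows of length at least $17/\varepsilon$, first 1-shrink them. In both cases $n(J)\le p|J|/(1+\varepsilon)+1$ holds at all times. By Theorem 3, the shrunk windows satisfy $\bar n(J)\le p|J|/(1+\varepsilon/2)$, and they have integer endpoints. Their image is thus $(\varepsilon/2)$-sparse, and the same argument applies with $\varepsilon/2$. ⋄

**Remark.** In part (2), the threshold $17/\varepsilon$ for real windows is best possible up to the constant. For every positive integer $m$ and $\varepsilon<1/(2m+1)$, the examples in [1, Section 9.1] use windows of length at least $m$ and force a number of reallocations that grows linearly with $n$.

## 11 Open questions

Firstly, can an allocator for equal windows achieve $O(1/\varepsilon)$ per operation for every $c$ while knowing nothing about ε? SA does so whenever $c\le2^{O(1/\varepsilon)}$.

Secondly, what is the right dependence on ε for windows of different lengths? For windows of length at least $17/\varepsilon$, our bounds leave a gap between $\Omega(1/\varepsilon)$ and $O(\varepsilon^{-3}\log^3(2/\varepsilon))$.

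Thirdly, can a deterministic allocator for integer windows achieve a bound depending only on ε, at every positive slack? Market is deterministic, so randomness enters PA only through the rounding.
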